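# A SHORT PROOF OF SELECTION CONSISTENCY FOR AIC WITH OUT-OF-CLUSTER EXCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For regression with unsupervised clustering, Ueki (2026) proposed discarding any partition in which one cluster is predicted well by the model of another, and applying the Akaike information criterion (AIC) to the remaining partitions. The main theorem of that paper asserts that the true number of clusters is then selected consistently. We give a self-contained proof based on one Taylor expansion, one application of Markov's inequality, and the pigeonhole principle. The separation conditions of the original theorem are not needed. We make explicit two provisos: the maximum likelihood estimators converge, and, for the symmetric procedure only, the cluster sizes are not too unequal. Examples show that the assertion fails if either proviso is dropped.

*Key words and phrases:* AIC, Hellinger affinity, model selection consistency, out-of-cluster prediction, regression with unsupervised clustering.

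## 1. Introduction

This paper concerns the choice of the number of clusters when a sample is first partitioned and a regression model is then fitted to each part. The classical tools are AIC (Akaike, 1973) and the Bayesian information criterion (Schwarz, 1978). Their analysis usually treats underfitted and overfitted candidates separately, and AIC typically rejects the former but not the latter (Nishii, 1984; Shao, 1997).

Recently, Ueki (2026) introduced two criteria, AICex1 and AICex2, which screen the candidates by out-of-cluster prediction before AIC is applied. Theorem 2 of that paper states that both are consistent. Its proof, the only one we know of, combines three lemmas with a separate theorem on AIC. Besides the classical regularity conditions (C1)–(C3), it draws on conditions (C4a), (C5) and (C5'), which postulate limits for the log-likelihoods and gaps between those limits. In related work, Ohishi and Oda (2025) proved consistency of a different pairwise rule for merging groups in Gaussian linear regression.

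We keep Ueki's division into overfitted, true and underfitted candidates, but derive all three cases from one elementary lemma about a single i.i.d. sample. With too many clusters, some true parameter is used twice, and the smaller of the two clusters is predicted well by the larger. With too few, some true parameter is not used at all. No limit distribution, uniform law of large numbers or limiting log-likelihood function enters the argument. The techniques in the lemma are classical. The expansion goes back to Cramér (1946). The exponential bound is that of Chernoff (1952) with exponent $1/2$, and we apply it conditionally on an independent estimate, as in the split likelihood ratio method of Wasserman et al. (2020).

## 2. Methods

### 2.1 Regression with unsupervised clustering

We use the setting of Ueki (2026, Section 2.4), writing $K_0$ for the true number of clusters.

**Partitions:** The observations $V_i=(X_i,y_i)$, $i=1,\dots,n$, are independent. For each $K\le K_{\max}$, with $K_{\max}$ fixed, a partition $\mathcal C_1,\dots,\mathcal C_K$ of $\{1,\dots,n\}$ is given. Its cluster sizes $n_k$ tend to infinity with $n$. We suppress the dependence on $K$ in the notation. The partition with $K=K_0$ is the true one.

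**Regression model:** In each true cluster, the observations are i.i.d. and $y$ given $X=x$ has density $f(y\mid x;\theta)$ for some $\theta\in\Theta\subset\mathbb R^m$. These $K_0$ parameters are distinct, and we call them the *true values*. The law of $X$ may differ between clusters. For a candidate partition, put

$$\ell_k(\theta)=\sum_{i\in\mathcal C_k}\log f(y_i\mid X_i;\theta),\qquad \widehat\theta_k=\operatorname*{argmax}_\theta \ell_k(\theta),\qquad \widehat L(K)=\sum_{k=1}^K\ell_k(\widehat\theta_k).$$

### 2.2 Selection of the number of clusters

**AIC:** The criterion is $AIC(K)=-2\widehat L(K)+2mK$.

**Exclusion procedures:** The loss from predicting cluster $k$ with the model of cluster $l$ is

$$D_{kl}=2\{\ell_k(\widehat\theta_k)-\ell_k(\widehat\theta_l)\}.$$

Let $\mathcal E_1$ be the set of $K$ for which some $k\ne l$ satisfy

$$D_{kl}<m\log n_k. \tag{2.1}$$

Let $\mathcal E_2\subset\mathcal E_1$ be the set of $K$ for which some pair satisfies (2.1) in both orders. AICex1 and AICex2 minimize $AIC(K)$ over $K\notin\mathcal E_1$ and $K\notin\mathcal E_2$, respectively.

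### 2.3 Theoretical study

Table 1 states the conditions. Those labelled C are Ueki's. The others spell out the two provisos.

**Table 1:** Conditions. (C1)–(C3) apply to every cluster of every candidate with $K\ge K_0$.

| | Description |
|---|---|
| (C1) | The observations in cluster $k$ are i.i.d. with a fixed density $c_k(x)f(y\mid x;\theta_k)$. The family $c_k(x)f(y\mid x;\theta)$, $\theta\in\Theta$, is identifiable and has common support. At $\theta_k$, the score has mean zero, and its covariance $I_k$ equals minus the expected Hessian. |
| (C2) | $I_k$ is finite and positive definite. |
| (C3) | On a ball around $\theta_k$, $\log f(y\mid x;\theta)$ is three times differentiable in $\theta$, with third derivatives bounded by an integrable function of $(x,y)$. |
| (C4a) | $\widehat L(K)/n$ converges in probability to a constant $\ell_\star(K)$, and $\ell_\star(K)<\ell_\star(K_0)$ for $K<K_0$. |
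| (M1) | Maximum likelihood is consistent under i.i.d. sampling from each density in (C1). |
| (M2) | For $K<K_0$, each $\widehat\theta_k$ converges in probability to some point $\theta_k\in\Theta$, near which $f$ is continuous in $\theta$. |
| (B) | For each $K>K_0$, some two clusters with the same parameter have sizes $n_k\le n_l$ with $n_l/n_k=o(\log n_l)$. |

Every observation belongs to a true cluster, so identifiability forces each $\theta_k$ in (C1) to be a true value. In particular, (B) holds whenever the cluster sizes are of the same order.

**Theorem 1.** *Assume (C1)–(C3) and (M1), together with either (M2) or (C4a). Then the probability that AICex1 selects $K_0$ tends to 1. Under (B), the same is true of AICex2.*

The complete proof is in the Appendix.

**Remark 1.** This is Theorem 2 of Ueki (2026), without its hypotheses (C5) and (C5'). Those hypotheses require that $\ell_k(\theta)/n_k$ have a limit $\bar\ell_k(\theta)$ and that, for each $K\ge K_0$, some pair satisfy

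$$\frac{n_k}{\log n_k}\{\bar\ell_k(\theta_k)-\bar\ell_k(\theta_l)\}\to\infty,$$

in one order for (C5) and in both for (C5'). Condition (C4a) is absent from the original statement, but enters its proof through Theorem 1 of that paper. We therefore cover both versions. If (C4a) is granted, the only additional requirement for AICex1 is the usual consistency (M1). If all the estimators are understood to converge, (C4a) is not needed.

**Remark 2.** The original statement does not list (M1), (M2) or (B). Section 3 shows that, with its conditions read as in Table 1 of Ueki (2026), it is false without provisos of this kind. Of the original Supplementary Appendix, we could consult only the opening, which contains (C1). The remainder may impose such provisos, and our account of the original proof rests on its outline in the main text.

## 3. Examples

These examples explain the provisos and play no part in the proof. In both, $m=1$ and the response is conditionally Gaussian with variance 1.

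### 3.1 Convergence of the estimators

Let the regression function be

$$\mu(x,\theta)=\sin\{2x\arctan(\theta-\operatorname{sgn}x)\}.$$

Take $K_0=K_{\max}=2$ and true clusters of equal size. In the first, $X$ is uniform on $\{-1,-2\}$ and $\theta=-1$. In the second, $X$ is uniform on $\{1,2\}$ and $\theta=1$. All true means are thus zero.

In cluster $k$, the two means are, up to sign, $(\sin t,\sin 2t)$ with $t=2\arctan(\theta-\theta_k)\in(-\pi,\pi)$. This is the familiar figure-eight curve, which is injective and has nonzero derivative. Hence (C1)–(C3), (C5) and (C5') hold.

However, $\mu(x,\theta)=O(1/|\theta|)$ as $|\theta|\to\infty$. Therefore $\widehat L(1)\ge L_0$, where $L_0$ is the log-likelihood at the truth. Fitting a free mean at each of the four values of $x$ shows that $2\{\widehat L(2)-L_0\}$ is stochastically at most $\chi^2_4$. Since $K=1$ is never excluded, both criteria select it with probability at least $P(\chi^2_4<2)=1-2/e$. This remains so if consistent roots of the likelihood equations are used in the true clusters.

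Assuming (C4a) does not remove the need for (M1). Add a third true cluster of the same size with $X=0$, $\mu(0,\theta)=\theta$ and true value $0$, so that $K_0=K_{\max}=3$. Let the two-cluster candidate merge it with the first. The three means in the merged cluster cannot all approach zero, so (C4a) now holds as well.

In the first true cluster, the fitted means are $O_p(n^{-1/2})$. Changing the signs of the responses with $X=-2$ preserves their law and exchanges the two branches of the figure eight at the origin. Hence $|\widehat t\,|>\pi/2$ with probability tending to $1/2$. On this event $1/\widehat\theta_1=O_p(n^{-1/2})$, and so $D_{21}=O_p(1)$. AICex1 therefore excludes the true partition with probability at least $1/2-o(1)$.

### 3.2 Unequal cluster sizes

Take the intercept-only model with two true clusters of size $N$ and means $0$ and $1$. Let $K_{\max}=3$, and let the three-cluster candidate split the first true cluster into parts of sizes $n_1\le n_2$, with $n_1\to\infty$. All the conditions above hold, including (C5) and (C5'), except possibly (B).

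The variable $Z=(n_1n_2/N)^{1/2}(\bar y_1-\bar y_2)$ is standard normal, and

$$AIC(2)-AIC(3)=Z^2-2,\qquad D_{21}=NZ^2/n_1.$$

If (B) fails, then $n_1\le bN/\log N$ along a subsequence, for some constant $b$. On the event $Z^2>\max(2,b)$, we then have $AIC(3)<AIC(2)$ and $D_{21}>\log n_2$. Pairs with different means satisfy (2.1) with probability tending to 0. Hence AICex2 errs with probability bounded away from zero along the subsequence. In this model, AICex2 is consistent if and only if (B) holds.

## 4. Discussion

The separation conditions can be omitted because an out-of-cluster estimate is independent of the data on which it is evaluated. Conditionally, it is a fixed parameter, and identifiability yields a loss of order $n_k$ for every pair of true clusters. The proof also locates the difference between the two procedures. AICex1 only needs the larger of two redundant clusters to predict the smaller, so it tolerates any imbalance. AICex2 also needs the reverse prediction, which is the source of (B).

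Like the original theorem, our result concerns given partitions and ordinary likelihoods. We have not treated the extension to Cox's partial likelihood mentioned in Section 2.5 of Ueki (2026).

## Appendix

### A lemma on one sample

Let $A$ index an i.i.d. sample of size $N$ from a density in (C1), with parameter $\tau$, information matrix $I$ and maximum likelihood estimator $\widehat\tau$. Put

$$R_A(\theta)=\sum_{i\in A}\log\frac{f(y_i\mid X_i;\theta)}{f(y_i\mid X_i;\tau)}.$$

**Lemma 1.** *Assume (C1)–(C3) and (M1). Let $N\to\infty$, and let $t_n$ converge in probability to a constant $t\in\Theta$.*

*(a) We have $\widehat\tau-\tau=O_p(N^{-1/2})$ and $\sup_\theta R_A(\theta)=O_p(1)$. If $t=\tau$, then $R_A(t_n)=O_p(1+N\|t_n-\tau\|^2)$.*

*(b) If $t\ne\tau$, $f$ is continuous in $\theta$ near $t$, and $t_n$ is independent of the sample, then $P\{R_A(t_n)\le-\gamma N\}\to1$ for some $\gamma>0$.*

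*Proof.* (a) Let $t=\tau$, $u=\sqrt N(t_n-\tau)$ and $S=\nabla R_A(\tau)/\sqrt N$. Since $E\|S\|^2=\operatorname{tr}I$, we have $S=O_p(1)$. Taylor's formula, with the law of large numbers for the Hessian at $\tau$ and for the bound in (C3), gives

$$R_A(t_n)=S^Tu-\tfrac12u^TIu+o_p(1)\|u\|^2.$$

This proves the last claim. For $t_n=\widehat\tau$, the left side is nonnegative. As $I$ is positive definite, this forces $u=O_p(1)$, and hence $R_A(\widehat\tau)=O_p(1)$.

(b) The variables $g_\theta=\{f(y\mid X;\theta)/f(y\mid X;\tau)\}^{1/2}$ satisfy $Eg_\theta^2=1$. They are therefore uniformly integrable, so $Eg_\theta$ is continuous at $t$. By identifiability, $g_t$ is not almost surely constant, so $Eg_t<1$. Thus $Eg_\theta\le e^{-\gamma}$ on a neighborhood $U$ of $t$, for some $\gamma>0$. Markov's inequality for $e^{R_A(t_n)/2}$, conditionally on $t_n$, gives

$$P\{R_A(t_n)>-\gamma N\}\le P(t_n\notin U)+e^{\gamma N/2}e^{-\gamma N}\to0.\qquad\square$$

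### Proof of Theorem 1

There are finitely many candidates and pairs of clusters, so we may treat them one at a time.

**Overfitted candidates are excluded:** If $K>K_0$, two clusters have the same true value. For any such pair, in either order, Lemma 1(a) gives first $\widehat\theta_l-\theta_k=O_p(n_l^{-1/2})$ and then

$$D_{kl}=2\{R_{\mathcal C_k}(\widehat\theta_k)-R_{\mathcal C_k}(\widehat\theta_l)\}=O_p(1+n_k/n_l).$$

Order the pair so that $n_k\le n_l$. Then $D_{kl}=O_p(1)$, so $P(K\in\mathcal E_1)\to1$. For the pair in (B), we also have $D_{lk}=o_p(\log n_l)$, so $P(K\in\mathcal E_2)\to1$.

**The true candidate is retained:** If $K=K_0$ and $k\ne l$, then $\widehat\theta_l$ is independent of cluster $k$ and converges to $\theta_l\ne\theta_k$. By (C3), $f$ is continuous near $\theta_l$. Lemma 1(b) therefore gives, with probability tending to 1,

$$D_{kl}\ge-2R_{\mathcal C_k}(\widehat\theta_l)\ge2\gamma n_k>m\log n_k.$$

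Hence $P(K_0\in\mathcal E_2)\le P(K_0\in\mathcal E_1)\to0$.

**Underfitted candidates have larger AIC:** Let $K<K_0$. The penalty is bounded, so it suffices to show that $\widehat L(K)-\widehat L(K_0)\to-\infty$ in probability. Under (C4a) this is immediate, and the proof is complete.

Under (M2), call the intersection of a candidate cluster with a true cluster a *cell*. Since $\widehat L(K_0)$ is at least the log-likelihood at the truth,

$$\widehat L(K)-\widehat L(K_0)\le\sum_{k=1}^K\ \sum_{\text{cells }A\subset\mathcal C_k}R_A(\widehat\theta_k).$$

By passing to subsequences, we may assume that each cell size is constant or tends to infinity. Every term is then bounded above in probability, by continuity in the first case and by Lemma 1(a) in the second. It remains to find one term that tends to $-\infty$.

The $K$ limits $\theta_k$ miss some true value. The corresponding true cluster contains a cell $A\subset\mathcal C_k$ whose size tends to infinity. Fix $r$, and let $H$ consist of the first $r$ members of $A$. By continuity,

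$$R_A(\widehat\theta_k)\le R_H(\theta_k)+o_p(1)+\sup_\theta R_{A\setminus H}(\theta).$$

Let $\varepsilon>0$. The law of the supremum depends only on the size of $A\setminus H$. By Lemma 1(a), there is thus a constant $b$, not depending on $r$, that the supremum exceeds with probability below $\varepsilon$ for all large $n$. By Lemma 1(b) with the constant sequence $\theta_k$, we have $P\{R_H(\theta_k)>-\gamma r\}<\varepsilon$ for all large $r$. For such $r$,

$$\limsup_{n\to\infty}P\{R_A(\widehat\theta_k)>b+1-\gamma r\}\le2\varepsilon.$$

Since $r$ may be arbitrarily large and $\varepsilon$ arbitrarily small, $R_A(\widehat\theta_k)\to-\infty$ in probability. $\square$
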